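# HOW MANY FEATURES DOES A 2-HOMOGENEOUS HEAD SELECT? WINNER-TAKE-ALL BEHIND RMSNORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalization gain followed by a linear layer forms a 2-homogeneous head, whose $\ell_1$ bias is known to select features. This work asks how many it selects when the layers below can rotate their output, as they can behind RMSNorm. The first results are abstract. For binary classification with any bounded rotatable backbone, once gradient flow fits the data, all gains converge to finite limits except for a set that diverges in a tie. No convergence of the backbone is assumed. The next results concern backbones ending in a linear layer and RMSNorm. On the training set, each surviving feature becomes a copy of the label and the others vanish. Under a nondegeneracy condition, *exactly one* feature survives from almost every initialization, and the normalized margin tends to $1/2$ whatever the data. With $K$ classes, at most $K-1$ features survive barring ties, while every maximum margin solution with unconstrained features uses between $\Omega(\log K)$ and $O(\log^2K)$.

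## 1 INTRODUCTION

Training continues to reshape a classifier long after its training error reaches zero, and margins are the main tool for describing this phase. On homogeneous networks, gradient flow increases a normalized margin and converges in direction to a KKT point of margin maximization (Lyu & Li, 2019; Ji & Telgarsky, 2020). There are extensions to quasi-homogeneous and nearly homogeneous networks (Kunin et al., 2023; Cai et al., 2025). For a deep nonlinear network, however, these theorems say little about which KKT point is reached.

The starting point here is *The Ubiquity of 2-Homogeneity, How Its Implicit Bias Selects Features, and Other Stories*, cited as [U2H]. It observes that the last normalization gain and the last linear layer of many architectures multiply coordinatewise, which gives the head an $\ell_1$ geometry. It proves that the margin normalized by this head is eventually nondecreasing, and obtains large margins for a shallow network whose neurons are normalized separately. With frozen features, such a head selects the support of an $\ell_1$ maximum margin vector (Gunasekar et al., 2018). That support depends on the data and can be as large as the sample.

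The architectures motivating [U2H] have a freedom that its shallow model lacks. RMSNorm commutes with rotations, so the layers beneath it can rotate the representation, whereas the $\ell_1$ norm prefers a basis. This suggests a question:

> *How many features does the head select when the backbone is free to choose the basis?*

The answer comes in three parts.

1. Section 3 treats binary classification with an arbitrary rotatable backbone. The gains that diverge are asymptotically equal in magnitude, and all others converge.

2. Section 4 specializes to an arbitrary network followed by a linear layer and RMSNorm. It identifies the limiting training representation and the limiting margin, and shows that nondegenerate ties occur only from a null set of initializations.

3. Section 5 treats $K$ classes. The flow keeps at most $K-1$ features barring ties, but with unconstrained features the margin is maximized only by keeping polylogarithmically many.

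### 1.1 MAIN RESULT TEASER

**Two classes.** Write the network as $\langle a\odot b,F(x;V)\rangle$, with linear weights $a$, gains $b$, and features scaled so that $\|F\|_2\le1$. A coordinate *survives* if its gain is unbounded.

**Theorem 1.1** (Informal version of Theorems 3.1, 4.1 and 4.2)**.** *Suppose gradient flow on the logistic loss fits the data.*

1. *(**Any rotatable backbone.**) All surviving gains grow as $c\sqrt{\ln t}$ in magnitude, with the same $c$. The other gains converge.*
2. *(**Linear layer and RMSNorm.**) If $s$ coordinates survive, the normalized margin tends to $1/(2\sqrt s)$. Under a nondegeneracy condition, $s=1$ from almost every initialization. There is then one signed coordinate vector $\pm e_j$ to which $y_iF(x_i;V(t))$ converges for every training example.*

The value $1/2$ is the largest possible. Thus in the last case the flow maximizes the margin globally, at any depth, and the limiting margin cannot distinguish true labels from random ones.

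Rank-one alignment is familiar for stacks of linear layers (Ji & Telgarsky, 2019; Le & Jegelka, 2022), but there no coordinate axis is preferred. The behavior here resembles the *outlier dimensions* of language models. These are associated with large normalization weights (Kovaleva et al., 2021), and after fine-tuning a single one can solve the task (Rudman et al., 2023). Elhage et al. (2023) attribute privileged bases in practice to Adam. Theorem 1.1 shows that the final gain can create one under plain gradient flow, though only on a logarithmic time scale.

**Many classes.** With normalized, fully expressive features and a plain linear head, the maximum margin solution is the $(K-1)$-dimensional simplex of neural collapse (Papyan et al., 2020; Kunin et al., 2023). The gain changes this.

**Theorem 1.2** (Informal version of Theorems 5.1 and 5.2)**.** *Behind a linear layer and RMSNorm, at most $K-1$ coordinates survive unless surviving gains tie. With unconstrained features, every maximum margin solution uses between $\Omega(\log K)$ and $O(\log^2K)$ coordinates. The simplex remains a local maximum, with margin smaller by a factor $\Theta(\sqrt{K/\log K})$.*

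The closest results concern deep unconstrained features models. Súkeník et al. (2024) and Garrod & Keating (2024) exhibit low-rank solutions that beat neural collapse. Garrod et al. (2026) show that collapse is locally but not globally optimal for the margin, and identify the optimum within a structured class as depth tends to infinity. Theorem 1.2 needs only the gain, and bounds the exact dimension of every global optimum.

**Limitations.** Fitting the data is assumed, as in the late-phase results of [U2H]. The centering step of LayerNorm is not covered. Ties are proved to be null only under the hypotheses of Theorem 4.2. For $K>2$, the flow is not claimed to find a global maximizer, and the gap between $\log K$ and $\log^2K$ remains.

## 2 PRELIMINARIES

**Architecture.** Norms are Euclidean or Frobenius unless marked. The parameters are $w=(\hat w,V)$, with head $\hat w=(a,b)$, and

$$h(x;w)=\sum_{j=1}^m a_jb_jF_j(x;V)=UF(x;V),\qquad U=[u_1,\dots,u_m],\quad u_j=b_ja_j .$$

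With $K$ classes, $a_j\in\mathbb R^K$, and example $i$ has margins $q_{ik}=\langle v_{ik},h(x_i;w)\rangle$, where $v_{ik}=e_{y_i}-e_k$ for $k\ne y_i$. In the *binary* model, $a_j$ is scalar, $U=u^{\mathsf T}$ with $u=a\odot b$, and each example has one margin $q_i$, with $v_i=y_i\in\{\pm1\}$. In that case set $K=2$ and $\bar u=u/\|u\|$. Abbreviate $f_i=F(x_i;V)$.

**Assumption 2.1** (Bounded)**.** $\|F(x;V)\|\le1$.

Any other bound, such as the $\sqrt m$ of RMSNorm, reduces to this one by rescaling all parameters and time.

**Assumption 2.2** (Rotatable)**.** There are a constant $\kappa$ and an open set $\mathcal V$ containing the trajectory of $V$ with the following property. For each skew-symmetric $\Omega\in\mathbb R^{m\times m}$, there is a $C^1$ map $(s,V)\mapsto T_sV$ on $\mathbb R\times\mathcal V$ such that

$$T_0V=V,\qquad F(x;T_sV)=e^{s\Omega}F(x;V),\qquad \big\|\partial_sT_sV|_{s=0}\big\|\le\kappa\|\Omega\|_{\rm op}\|V\| .$$

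Pre-norm RMSNorm transformers with an untied head have this symmetry (Ashkboos et al., 2024). One rotates everything written to the residual stream, and replaces each matrix $R$ that reads from it through an inner gain $c$ by $R\operatorname{diag}(c)e^{-s\Omega}\operatorname{diag}(c)^{-1}$. Without inner gains, $\kappa=1$. With them, the assumption holds as long as the ratios $|c_j/c_l|$ stay bounded.

**Gradient flow.** All parameters follow $\dot w=-\nabla\mathcal L$ for all $t\ge0$, where

$$\mathcal L=\frac1n\sum_i\ln\Big(1+\sum_ke^{-q_{ik}}\Big).$$

The backbone is either $C^1$, or locally Lipschitz and definable. In the latter case $\nabla$ denotes a Clarke subgradient, and the chain rule holds almost everywhere along the flow (Davis et al., 2020; Lyu & Li, 2019).

**Margins and survivors.** With $\ell(z)=\ln(1+e^{-z})$, define

$$\psi=\ell^{-1}(n\mathcal L),\qquad \rho_j=\|a_j\|^2+b_j^2,\qquad \rho=\sum_j\rho_j,\qquad \gamma=\psi/\rho .$$

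Thus $\gamma$ is the smooth normalized margin of [U2H]. The flow *fits* if $\mathcal L(w(t_0))<\ell(0)/n$ for some $t_0$, equivalently $\gamma_0:=\gamma(t_0)>0$. The survivors are $S=\{j:\sup_t\rho_j=\infty\}$.

**Clock.** After fitting, use the time $\tau=\int_{t_0}^t\frac{ds}{n(1+e^{\psi})}$. Primes denote derivatives in $\tau$, so $w'=\nabla\psi$, and integrability always refers to $d\tau$. Let $G=[g_1,\dots,g_m]=\nabla_U\psi$, written $g^{\mathsf T}$ in the binary model. Then

$$a_j'=b_jg_j,\qquad b_j'=\langle a_j,g_j\rangle,\qquad \rho_j'=4\langle u_j,g_j\rangle, \tag{1}$$

and $c_j:=b_j^2-\|a_j\|^2$ is conserved.

## 3 ARCHITECTURE-INDEPENDENT ANALYSIS

This section states the abstract result, introduces its two tools, and sketches the proof. Full proofs are in Appendix A.

### 3.1 RESTATEMENT OF PART 1 OF THEOREM 1.1

**Theorem 3.1.** *In the binary model, suppose Assumptions 2.1 and 2.2 hold and the flow fits. Then $\gamma$ increases to a finite limit $\gamma_\infty$, the set $S$ is nonempty, and the following hold.*

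1. *For $j\notin S$, the pair $(a_j,b_j)$ converges.*
2. *For $j\in S$,*
$$a_j^2\sim b_j^2\sim\frac{\ln t}{2|S|\gamma_\infty}.$$
*Hence $\bar u$ converges to a vector $\bar u_\infty$ with entries $\pm|S|^{-1/2}$ on $S$ and zero elsewhere.*
3. *For every $t\ge t_0$, $|S|\le1/(4\gamma(t)^2)$.*
4. *If $V$ stays bounded, then $|b_j|-|b_l|\to0$ for all $j,l\in S$.*

Part 3 gives a finite-time certificate: once $\gamma>1/\sqrt8$, there will be exactly one survivor. Part 4 shows how exact a tie has to be. Ties cannot be excluded for every initialization, since coordinates that start as exact duplicates can remain so.

### 3.2 ENERGY AND TORQUE

The first tool is the monotonicity computation of Lyu & Li (2019) and [U2H], retaining the contribution of the backbone. Let $\hat w'_\perp$ be the component of $\hat w'$ orthogonal to $\hat w$.

**Lemma 3.2.** *Suppose Assumption 2.1 holds and the flow fits. Then $\tau\to\infty$, $\gamma$ increases to a finite limit, $\rho'/\rho\ge4\gamma$, $\psi\sim\ln t$, and*

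$$\int_0^\infty\frac{\|\hat w_\perp'\|^2+\|V'\|^2+\|V\|^2}{\rho}\,d\tau<\infty .$$

The second tool differentiates the symmetry, as is done for conservation laws (Kunin et al., 2021; Zhao et al., 2023). Here it gives no exactly conserved quantity, but it bounds the torque on the head by an integrable error.

**Lemma 3.3.** *If Assumption 2.2 also holds, then $\chi:=\kappa\|V\|\|V'\|/\rho$ is integrable. For almost every $\tau$ and every skew-symmetric $\Omega$,*

$$|\langle\Omega,U^{\mathsf T}G\rangle|\le\|\Omega\|_{\rm op}\,\rho\chi .$$

### 3.3 PROOF SKETCH OF THEOREM 3.1

In the binary model, Lemma 3.3 says that $g=\beta u$ for a scalar $\beta(\tau)>0$, up to an integrable error. Ignoring this error and the constants $c_j$, eq. (1) becomes

$$(1/\rho_j)'=-\beta\qquad\text{for every }j .$$

All reciprocals fall at the same speed, and the data and backbone affect only that speed. The smallest reciprocal reaches zero at infinite time, which leaves every strictly larger one positive. A similar race drives incremental learning in diagonal networks of depth at least three (Gissin et al., 2020). Here the head has depth two, and the backbone supplies the extra factor by turning its output toward the head.

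## 4 A LINEAR LAYER FOLLOWED BY RMSNORM

Let $\phi(x;\theta)$ be any network, and take $V=(A,\theta)$ with

$$F(x;V)=\frac{z}{\sqrt{\|z\|^2+\epsilon}},\qquad z=A\phi(x;\theta),\qquad\epsilon\ge0. \tag{2}$$

Write $\phi_i,z_i$ for the values at $x_i$. When $\epsilon=0$, existence of the flow includes $z_i\ne0$. Both assumptions hold, with $T_s(A,\theta)=(e^{s\Omega}A,\theta)$ and $\kappa=1$.

**Theorem 4.1.** *In the binary model with backbone (2), suppose the flow fits.*

1. *For every training example, $y_if_i\to\bar u_\infty$. Moreover $\gamma_\infty=1/(2\sqrt{|S|})$.*
2. *Let $j\ne l$ be survivors and fix any angle $0<s<\pi/4$. At any sufficiently late time, rotate $u$ and $A$ by $s$ in the $(j,l)$ plane, and refactor the head so that $|a|=|b|$ entrywise. No prediction changes, and a flow restarted from this point has fewer survivors.*

Part 2 shows that ties are unstable. It does not show that they are avoided, since the backbone might steer the head into one. Saddle avoidance theorems such as that of Lee et al. (2016) do not apply directly: the tie lies at infinity, where the backbone relaxes infinitely faster than the head.

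Call a trajectory *nondegenerate* if, from some time on, $V$ is bounded, each $\|z_i\|$ is bounded away from zero, and the smallest nonzero singular value of $[\phi_1,\dots,\phi_n]$ is bounded away from zero. No relation between width and sample size is required. For fixed orthonormal $\phi_i$ and $\epsilon=0$, every trajectory is nondegenerate, because $\|A\|$ and each $\|z_i\|$ are conserved.

**Theorem 4.2.** *In the binary model with backbone (2), let $\epsilon=0$ and let $\phi$ be $C^2$ in $\theta$. For every dataset and Lebesgue-almost every initialization, if the flow fits and is nondegenerate, then exactly one coordinate $j$ survives. In that case $b_j^2\sim\ln t$ and $\gamma\to1/2$.*

The proof compares two tied trajectories. Along a tie, the features approach their target so quickly that the backbone contributes no lasting expansion, and the trajectories separate no faster than $\rho^{7/4}$. Their separation influences the difference of reciprocals only with weight $\rho^{-2}$. At a late time, tied trajectories therefore avoid a cone of directions around each other, which forces measure zero. Details are in Appendix B.

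## 5 MANY CLASSES

With $K$ classes, survivors can avoid competing by being orthogonal. Let $A_j$ denote row $j$ of $A$.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold and the $K$-class flow fits.*

1. *For all $j,l$, $\ \langle a_j,a_l\rangle(b_j^2-b_l^2)/\rho^2\to0$.*
2. *With backbone (2), if $\rho_j+\|A_j\|^2\le\gamma^2\rho/9$ at any one time after fitting, then $(a_j,b_j)$ converges. Otherwise $\liminf\rho_j/\rho\ge\gamma_\infty^2/14$.*
3. *With backbone (2), either $|S|\le K-1$, or $\min_{j\ne l\in S}|b_j^2/b_l^2-1|\to0$.*

The last result concerns the hard margin $\Gamma=\min_{i,k}q_{ik}/\rho$. *Unconstrained features* means that the $f_i$ are free unit vectors and every class occurs in the sample. Put $D=\lceil16\ln K\rceil$.

**Theorem 5.2.**

1. *For a rotatable backbone, every local maximizer of $\Gamma$ with $\Gamma>0$ and $V\in\mathcal V$ has pairwise orthogonal columns $u_j$. At most $K-1$ are nonzero.*
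2. *With unconstrained features and $m\ge K-1$, the simplex on $K-1$ coordinates is a local maximizer, with $\Gamma=\sqrt K/(2(K-1)^{3/2})$.*
3. *With unconstrained features, $K\ge8$ and $m\ge D$,*
$$\frac1{4\sqrt{KD}}\le\max\Gamma\le\frac2{\sqrt{K\ln K}} .$$
*For every global maximizer, the number $m_0$ of nonzero columns satisfies*
$$\frac{\ln K}{132}\le m_0\le1+100D\ln(8KD),$$
*and the $j$ largest columns carry all but a fraction $e^{-j/(100D)}$ of $\sum_l\|u_l\|$.*

In particular, $O(\log K)$ coordinates carry 99% of an optimal head at any width. The main step is an exchange argument: any block of columns can be replaced by $D+1$ columns, built from a weighted spherical code, without reducing any class margin. This forces the column norms of an optimum to decay geometrically. Details are in Appendix C.

## A DEFERRED PROOFS FROM SECTION 3

The first lemma collects standard properties of the smooth margin (cf. Ji & Telgarsky, 2020). View $\psi$ as a function of $q$ and set $\mu=\nabla_q\psi$, so that $G=\sum_{i,k}\mu_{ik}v_{ik}f_i^{\mathsf T}$.

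**Lemma A.1.** *The function $\psi$ is concave in $q$, and $\mu\ge0$. When $\psi>0$,*

$$1\le\|\mu\|_1\le1+e^{-\psi},\qquad \psi\le\min q\le\langle\mu,q\rangle\le\psi+n\ln K .$$

*In the binary model, an example of smallest margin has $\mu_i\ge1/n$.*

*Proof.* Expand $e^{-\psi}=\prod_i(1+\sum_ke^{-q_{ik}})-1$. This gives fewer than $K^n$ terms $\exp(-\sum_{(i,k)\in I}q_{ik})$, indexed by nonempty sets $I$ that include all singletons. Hence $\psi$ is concave and at most $\min q$.

Normalize these terms to a probability distribution on $I$. Then $\mu_{ik}=\Pr[(i,k)\in I]$, so $\|\mu\|_1\ge1$, and $\langle\mu,q\rangle-\psi$ is the entropy of the distribution. If $\ell_i$ is the loss on example $i$, differentiation gives

$$\sum_k\mu_{ik}=\frac{1-e^{-\ell_i}}{1-e^{-n\mathcal L}} .$$

This is increasing in $\ell_i$, which proves the last claim. Its sum over $i$ is at most $n\mathcal L/(1-e^{-n\mathcal L})\le e^{n\mathcal L}=1+e^{-\psi}$. $\square$

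*Proof of Lemma 3.2.* The chain rule gives $\psi'=\|\hat w'\|^2+\|V'\|^2$, so $\psi$ stays positive. By eq. (1), $\rho'=4\langle\mu,q\rangle\ge4\psi$. Since $\|\hat w'\|^2=\rho'^2/(4\rho)+\|\hat w'_\perp\|^2$,

$$\gamma'=\frac{\|\hat w'_\perp\|^2+\|V'\|^2}{\rho}+\frac{\rho'(\rho'/4-\psi)}{\rho^2}\ge\frac{\|\hat w'_\perp\|^2+\|V'\|^2}{\rho}.$$

Also $\psi\le\sqrt2\|U\|\le\rho$. Thus $\gamma$ converges, and the right side is integrable.

By Lemma A.1, $\rho'/\rho=4\gamma+O(1/\rho)$ is bounded. If $\tau$ stayed bounded as $t\to\infty$, so would $\rho$ and $\psi$, contradicting the definition of $\tau$. Hence $\tau\to\infty$, $\rho'/\rho\to4\gamma_\infty$, and

$$\int_\tau^\infty\frac1\rho\le\frac1{4\gamma(\tau)\rho(\tau)}. \tag{3}$$

Next put $Y=\|V\|^2/\rho$. Then

$$Y'\le\frac{2\|V\|\|V'\|}{\rho}-4\gamma_0Y\le\frac{\|V'\|^2}{2\gamma_0\rho}-2\gamma_0Y,$$

and integrating shows that $Y$ is integrable.

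Finally, for fixed $\delta>0$,

$$n\delta e^{\psi(\tau-\delta)}\le t-t_0\le n\tau(1+e^{\psi(\tau)}).$$

Here $\ln\tau=o(\psi)$ and $\psi(\tau-\delta)/\psi(\tau)\to e^{-4\gamma_\infty\delta}$. Letting $\delta\downarrow0$ gives $\psi\sim\ln t$. $\square$

*Proof of Lemma 3.3.* Integrability follows from Lemma 3.2 and Cauchy–Schwarz. Let $X(V)=\partial_sT_sV|_{s=0}$. Replacing $V$ by $T_sV$ has the same effect on $\psi$ as replacing $U$ by $Ue^{s\Omega}$. Wherever $\psi$ is differentiable, this gives

$$\langle\nabla_V\psi,X(V)\rangle=\langle G,U\Omega\rangle=\langle\Omega,U^{\mathsf T}G\rangle .$$

Since $X$, $U$ and $G$ are continuous, the identity passes to limits and convex hulls of gradients, hence to all Clarke subgradients. Apply it to $V'$ and use the bound on $X$. $\square$

*Proof of Theorem 3.1.* Write $g=\beta u+g^\perp$ with $g^\perp\perp u$. Since $\langle g,u\rangle\ge\psi$, $\|g\|\le2$ and $\|u\|\ge\psi\ge\gamma_0\rho$, it follows that $0<\beta\le2/(\gamma_0\rho)$. If $g^\perp\neq0$, apply Lemma 3.3 with $\Omega=\bar uv^{\mathsf T}-v\bar u^{\mathsf T}$ and $v=g^\perp/\|g^\perp\|$. This gives

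$$\|g^\perp\|\le\rho\chi/\|u\|\le\chi/\gamma_0. \tag{4}$$

Thus $\beta$ and $\|g^\perp\|$ are integrable.

By eq. (1), $|\rho_j'|\le4\rho_j$, so $\rho_j$ is either always zero or always positive. Discard coordinates of the first kind. Using $4u_j^2=\rho_j^2-c_j^2$,

$$\Big(\frac1{\rho_j}\Big)'=-\beta+\frac{\delta_j}{\rho_j},\qquad \delta_j:=\frac{\beta c_j^2-4u_jg_j^\perp}{\rho_j},\qquad|\delta_j|\le\beta|c_j|+2\|g^\perp\| .$$

Hence $\eta(\tau):=\int_\tau^\infty\max_j|\delta_j|$ tends to zero. With $E_j(\tau)=\exp\int_\tau^\infty\delta_j$, the equation reads $(E_j/\rho_j)'=-\beta E_j$. So $1/\rho_j$ has a limit $r_j\ge0$, and

$$\frac{E_j(\tau)}{\rho_j(\tau)}=r_j+\int_\tau^\infty\beta E_j. \tag{5}$$

Therefore $S=\{j:r_j=0\}$, which is nonempty because $\rho\to\infty$.

If $j\notin S$, then $u_j$ is bounded, so $g_j=\beta u_j+g_j^\perp$ is integrable. Part 1 follows from eq. (1).

If $j,l\in S$, then eq. (5) gives $|\ln(\rho_j/\rho_l)|\le2\eta$. Thus $\rho_j\sim\rho/|S|$, while $\rho\sim\ln t/\gamma_\infty$. Since $c_j$ is constant, $a_j^2\sim b_j^2\sim\rho_j/2$, and the signs are eventually constant. This proves part 2. It also gives $\|u\|/\rho\to1/(2\sqrt{|S|})$, so part 3 follows from $\psi\le\|u\|$ and the monotonicity of $\gamma$.

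If $V$ is bounded, then eq. (3) and Cauchy–Schwarz give

$$\eta\le C\int_\tau^\infty\frac{1+\|V'\|}\rho\le\frac C\rho+\frac C{\sqrt\rho}\Big(\int_\tau^\infty\frac{\|V'\|^2}{\rho}\Big)^{1/2}=o(\rho^{-1/2}).$$

Consequently

$$\rho_j=\rho/|S|+o(\sqrt\rho)\qquad(j\in S), \tag{6}$$

which proves part 4. $\square$

## B DEFERRED PROOFS FROM SECTION 4

For backbone (2), with any number of classes, differentiation gives

$$A'=\sum_{i,k}\mu_{ik}\frac{(U^{\mathsf T}v_{ik}-q_{ik}f_i)\phi_i^{\mathsf T}}{\sqrt{\|z_i\|^2+\epsilon}},\qquad A'A^{\mathsf T}=U^{\mathsf T}G-\Sigma,\qquad\Sigma:=\sum_{i,k}\mu_{ik}q_{ik}f_if_i^{\mathsf T}. \tag{7}$$

*Proof of Theorem 4.1.* Put $\alpha_i=y_i\langle\bar u,f_i\rangle=q_i/\|u\|\in(0,1]$ and $\alpha=\min_i\alpha_i$. By eq. (7) and Lemma A.1,

$$\rho\chi\ge\bar u^{\mathsf T}A'A^{\mathsf T}\bar u=\sum_i\mu_iq_i(1-\alpha_i^2)\ge\frac{\gamma_0\rho}n(1-\alpha^2).$$

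So $1-\alpha^2$ is integrable. On the other hand, $\alpha=(\psi+O(1))/\|u\|$ converges to $2\gamma_\infty\sqrt{|S|}$ by Theorem 3.1. This limit must be $1$. Part 1 follows because $\|y_if_i-\bar u\|^2\le2-2\alpha$.

The rotation in part 2 preserves $\psi$ and multiplies $\|u\|_1$ by a factor tending to $(|S|-2+2\cos s)/|S|<1$. Before the change $\rho\sim2\|u\|_1$, and after it $\rho=2\|u\|_1$. At late times, the new margin therefore exceeds $1/(2\sqrt{|S|})$. Apply part 3 of Theorem 3.1. $\square$

*Proof of Theorem 4.2.* The last sentence of the theorem follows from Theorems 3.1 and 4.1. It remains to show that ties are null. Consider a nondegenerate fitting trajectory with $|S|\ge2$. Start its clock at an integer time $t_0$ at which it has fit and the nondegeneracy bounds hold. Put

$$\lambda=|S|^{-1/2},\qquad r=\max_i\|y_if_i-\bar u\|.$$

Since $\epsilon=0$, $r^2=2-2\alpha$.

**Step 1: the backbone's speed controls the residual.** Let $P=I-\bar u\bar u^{\mathsf T}$, let $\Pi$ be the orthogonal projection onto the span of the $\phi_i$, and put $Z=PA\Pi$. Then $\|Z\phi_i\|=\|z_i\|\|Pf_i\|\le Cr$, so the singular value bound gives $\|Z\|\le Cr$. By eq. (7), keeping only an example of smallest margin,

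$$-\langle A',Z\rangle=\sum_i\mu_iq_i\|Pf_i\|^2\ge\frac\psi n(1-\alpha^2)\ge\frac{\gamma_0\rho r^2}{2n}.$$

Hence $\rho r\le C\|V'\|$.

**Step 2: the backbone has finite energy.** By eq. (1), $u_j'=\rho_jg_j$ and $\|\hat w'\|^2=\sum_j\rho_jg_j^2$. Therefore

$$(\|u\|-\psi)'+\|V'\|^2=\sum_j\rho_jg_j(\bar u_j-g_j)\le\sum_j\rho_j\bar u_j(\bar u_j-g_j).$$

Since $g^\perp\perp\bar u$, the right side equals

$$(1-\langle g,\bar u\rangle)\sum_j\rho_j\bar u_j^2-\sum_j\Big(\rho_j-\frac\rho{|S|}\Big)\bar u_jg_j^\perp .$$

The first term is at most $\rho r^2/2$, because $\langle g,\bar u\rangle=\sum_i\mu_i\alpha_i\ge\alpha$. The second has magnitude at most $C\sqrt\rho\|g^\perp\|$, by eq. (6) on $S$ and $\bar u_j=O(1/\rho)$ off $S$. Step 1 and eq. (4) now give

$$(\|u\|-\psi)'\le\frac{C\|V'\|^2}{\rho}+\frac{C\|V'\|}{\sqrt\rho}-\|V'\|^2\le\frac{C(1+\|V'\|^2)}\rho-\frac12\|V'\|^2 .$$

As $\|u\|-\psi\ge0$, Lemma 3.2 implies that $\|u\|-\psi$ is bounded and $\int\|V'\|^2<\infty$.

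It follows that $\rho'=4\|u\|+O(1)=2\lambda\rho+O(\sqrt\rho)$. Since $\rho^{-1/2}$ is integrable, $\ln\rho-2\lambda\tau$ converges, and its distance from the limit is then $O(e^{-\lambda\tau})$. Together with eq. (6), this gives

$$\hat w=c_0e^{\lambda\tau}\omega+O(1).$$

Here $c_0>0$, and $\omega$ is a unit vector whose $a$ and $b$ entries are $\pm\lambda/\sqrt2$ on $S$ and zero elsewhere.

For such an $\omega$ and an integer $L$, let $\mathcal E(\omega,L)$ be the set of starting points whose trajectories satisfy, for all $\tau\ge0$ and some $c_0\in[1/L,L]$,

$$\|\hat w-c_0e^{\lambda\tau}\omega\|\le L,\quad\|V\|\le L,\quad\min_i\|z_i\|\ge\tfrac1L,\quad\gamma\ge\tfrac1L,\quad\rho r\le L\|V'\|,\quad\int_0^\infty\|V'\|^2\le L.$$

There are countably many such sets, and the point $w(t_0)$ above lies in one of them. Finite-time flow maps, in either clock, are $C^1$ diffeomorphisms between open sets. It thus suffices to show that each $\mathcal E(\omega,L)$ is null.

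Fix one such set, take two trajectories $w,\tilde w$ starting in it, and put $\Delta=\tilde w-w$. From now on, constants and $o(1)$ terms are uniform over this set, and $\tau\ge\tau_1$ with $\tau_1$ large. The constants do not depend on $\tau_1$.

**Step 3: tied trajectories separate slowly.** Write

$$q_i=N-\|R_i\|^2,\qquad N=\|a\odot b\|,\qquad R_i=\sqrt{N/2}\,(y_if_i-\bar u).$$

At $\omega$, $N=\lambda/2$, $\max_j\rho_j=\lambda^2$ and $\|\bar u\|_\infty=\lambda$. The second derivative of $N$ there, along a unit vector $(\dot a,\dot b)$, is

$$\frac{\|P(a\odot\dot b+b\odot\dot a)\|^2}N+2\sum_j\bar u_j\dot a_j\dot b_j\le2\lambda+\lambda .$$

The Hessian of $N$ is 0-homogeneous, so it is at most $(3\lambda+o(1))I$ on the segment from $w$ to $\tilde w$.

Using a cutoff, replace each $f_i$ by a compactly supported $C^2$ function of $V$ that agrees with it near $\{\|V\|\le L,\ \min_i\|z_i\|\ge1/L\}$. Since $\sqrt N$ is 1-homogeneous and $\bar u$ is 0-homogeneous in $\hat w$, the second derivatives of $R_i$ on the segment are $O(e^{\lambda\tau})$. Also $e^{\lambda\tau}\|R_i(w)\|\le C\rho r\le C\|V'\|$. Apply Taylor's theorem to $N$ and to the last term of

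$$-\|R_i(\tilde w)\|^2\le-\|R_i(w)\|^2-2\langle R_i(w),R_i(\tilde w)-R_i(w)\rangle.$$

The result is

$$q_i(\tilde w)\le q_i(w)+\langle\nabla q_i(w),\Delta\rangle+\big(\tfrac32\lambda+o(1)+C\|V'\|\big)\|\Delta\|^2 .$$

The same inequality holds for $\psi$, because $\psi$ is concave in $q$, $\mu\ge0$ and $\|\mu\|_1=1+o(1)$. Adding its counterpart with $w$ and $\tilde w$ exchanged gives

$$\tfrac12(\|\Delta\|^2)'=\langle\nabla\psi(\tilde w)-\nabla\psi(w),\Delta\rangle\le\big(3\lambda+o(1)+C\|V'\|+C\|\tilde V'\|\big)\|\Delta\|^2 .$$

For large $\tau_1$, the coefficient is at most $\frac72\lambda+C(\|V'\|^2+\|\tilde V'\|^2)$. Grönwall's inequality yields

$$\|\Delta(\tau)\|\le Ce^{7\lambda(\tau-\tau_1)/2}\|\Delta(\tau_1)\|. \tag{8}$$

**Step 4: a nearly conserved quantity.** Fix distinct $j,l\in S$ and define

$$H_j=\int_0^1\frac{ds}{sa_j^2+(1-s)b_j^2},\qquad J=H_l-H_j .$$

The denominator has $\tau$-derivative $2u_jg_j$, and the integral of its inverse square is $u_j^{-2}$. Hence $H_j'=-2g_j/u_j$. Since $\Sigma$ is symmetric, eq. (7) gives

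$$J'=\frac{2(u_lg_j-u_jg_l)}{u_ju_l}=\langle W,A'\rangle,\qquad W:=\frac{2(e_le_j^{\mathsf T}-e_je_l^{\mathsf T})A}{u_ju_l}.$$

Both $|u_j|$ and $|u_l|$ have order $e^{2\lambda\tau}$ and bounded logarithmic derivatives. Thus

$$\|W\|\le Ce^{-4\lambda\tau},\qquad\|W'\|\le Ce^{-4\lambda\tau}(1+\|V'\|),\qquad\|\tilde W-W\|\le Ce^{-4\lambda\tau}\|\Delta\| .$$

On both trajectories $J\to0$, so

$$J(\tau_1)-\tilde J(\tau_1)=\int_{\tau_1}^\infty\Big(\langle\tilde W-W,\tilde A'\rangle+\langle W,(\tilde A-A)'\rangle\Big)d\tau.$$

Integrate the second term by parts. The boundary term at infinity vanishes because $A$ and $\tilde A$ are bounded. By eq. (8) and Cauchy–Schwarz,

$$\begin{aligned}|J(\tau_1)-\tilde J(\tau_1)|&\le Ce^{-4\lambda\tau_1}\|\Delta(\tau_1)\|\Big(1+\int_{\tau_1}^\infty e^{-\lambda(\tau-\tau_1)/2}\big(1+\|V'\|+\|\tilde V'\|\big)d\tau\Big)\\&\le Ce^{-4\lambda\tau_1}\|\Delta(\tau_1)\| .\end{aligned}$$

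In contrast, $H_j\ge1/\rho_j$ is $(-2)$-homogeneous in $(a_j,b_j)$. Euler's identity therefore gives $\|\nabla J\|\ge2\rho_j^{-3/2}\ge e^{-3\lambda\tau_1}/C$ at time $\tau_1$.

Let $\mathcal X$ be the closure of the time-$\tau_1$ image of $\mathcal E(\omega,L)$. For large enough $\tau_1$, all $w,\tilde w\in\mathcal X$ satisfy

$$|J(\tilde w)-J(w)|\le\tfrac14\|\nabla J(w)\|\,\|\tilde w-w\| .$$

Near any of its points $w$, the set $\mathcal X$ thus misses the cone of directions within angle $\pi/3$ of $\nabla J(w)$. It has no Lebesgue density point, so it is null. Hence $\mathcal E(\omega,L)$ is null. $\square$

## C DEFERRED PROOFS FROM SECTION 5

*Proof of Theorem 5.1.* **Part 1.** Let $Q=\langle a_j,a_l\rangle(b_j^2-b_l^2)/\rho^2$ and $\zeta=\|\hat w'_\perp\|/\sqrt\rho$. By Lemma 3.2, $\zeta$ is square integrable. Lemma 3.3 gives $|\langle u_j,g_l\rangle-\langle u_l,g_j\rangle|\le\rho\chi$. Multiply by $|b_jb_l|\le\rho$, and substitute

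$$b_jg_j=a_j'=\frac{\rho'}{2\rho}a_j+O(\sqrt\rho\,\zeta)$$

and its counterpart for $l$. Since $\rho'/\rho\ge4\gamma_0$, the result is $|Q|\le C(\chi+\zeta)$, and so $\int_\tau^{\tau+1}|Q|\to0$. Moreover $Q$ is a polynomial in $\hat w/\sqrt\rho$, a unit vector moving at bounded speed. Thus $Q$ is Lipschitz in $\tau$, and $Q\to0$.

**Part 2.** By Lemma A.1 and Cauchy–Schwarz,

$$\|g_j\|^2\le2\|\mu\|_1\sum_{i,k}\mu_{ik}f_{ij}^2\le4\Sigma_{jj}/\psi .$$

Equations (1) and (7) therefore give

$$(b_j^2-\|A_j\|^2)'=2\Sigma_{jj}\ge\tfrac12\psi\|g_j\|^2. \tag{9}$$

For $\tau\ge\sigma$, eqs. (9) and (3) imply

$$2\int_\sigma^\tau\|g_j\|\le2\Big(\int_\sigma^\tau\psi\|g_j\|^2\Big)^{1/2}\Big(\int_\sigma^\infty\frac1\psi\Big)^{1/2}\le\left(\frac{2(\rho_j(\tau)+\|A_j(\sigma)\|^2)}{\gamma(\sigma)^2\rho(\sigma)}\right)^{1/2}.$$

Suppose the stated condition holds at $\sigma$, and ignore the trivial case $\rho_j(\sigma)=0$. As long as $\rho_j(\tau)\le2\rho_j(\sigma)$, the right side is at most $2/3<\ln2$. Since $|(\ln\rho_j)'|\le2\|g_j\|$, the quantity $\rho_j$ never doubles. Hence $g_j$ is integrable and $(a_j,b_j)$ converges.

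If the condition never holds, use $\|A_j\|^2\le\rho_j/2+O(1)$, which follows from eq. (9). This gives $\liminf\rho_j/\rho\ge2\gamma_\infty^2/27$.

**Part 3.** Suppose there are at least $K$ survivors, and fix $K$ of them. Each $\langle\mathbf 1,a_j\rangle$ is conserved, because $g_j\perp\mathbf 1$. The $K$ unit vectors $a_j/\|a_j\|$ thus approach the hyperplane $\mathbf 1^\perp$, and the least eigenvalue of their Gram matrix tends to zero. By Gershgorin's theorem, at every late time some pair has inner product at least $1/K$ in magnitude. By part 2, $\|a_j\|^2$ and $b_j^2$ have order $\rho$ for all survivors. Part 1, applied to that pair, gives the claim. $\square$

*Proof of Theorem 5.2.* **Part 1.** Rescaling $(a_j,b_j)$ to $(sa_j,b_j/s)$ preserves all margins $q_{ik}$, as does adding a multiple of $\mathbf 1$ to $a_j$. A local maximizer therefore has $\|a_j\|=|b_j|$ and $a_j\perp\mathbf 1$, so $\rho=2\sum_j\|u_j\|$.

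Rotate two nonzero columns $u_j,u_l$ into each other by a small angle $s$, keep their factors balanced, and compensate in the backbone. All $q_{ik}$ are preserved. So are the trace and determinant of the Gram matrix $B$ of the two columns, and

$$(\|u_j\|+\|u_l\|)^2=\operatorname{tr}B+2\sqrt{\det B+\langle u_j,u_l\rangle^2}.$$

The inner product is a linear combination of $\cos2s$ and $\sin2s$, so its magnitude has no nonzero local minimum. The columns are thus orthogonal, and they lie in the $(K-1)$-dimensional space $\mathbf 1^\perp$.

**Part 2.** Let $\mathcal P_y$ be the set of probability vectors $p$ with $p_y=0$. By the minimax theorem, the best margin available to class $y$ is

$$\max_{\|f\|\le1}\min_{k\ne y}\langle e_y-e_k,Uf\rangle=\min_{p\in\mathcal P_y}\|U^{\mathsf T}(e_y-p)\|, \tag{10}$$

and it is attained at a unit vector when positive. This is the one-versus-rest distance of Jiang et al. (2024).

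The simplex is the balanced head whose nonzero columns form an orthonormal basis of $\mathbf 1^\perp$, with optimal features. Let $P$ now project onto $\mathbf 1^\perp$. Near the simplex, $PU$ has rank $K-1$, with singular values $\sigma_i$, and the pseudoinverse $B=(PUU^{\mathsf T}P)^+$ is close to $P$. So $Be_y/B_{yy}$ has the form $e_y-p$ with $p\in\mathcal P_y$, and eq. (10) is at most $B_{yy}^{-1/2}$. By convexity,

$$\max_yB_{yy}\ge\frac1K\sum_i\sigma_i^{-2}\ge\frac{(K-1)^3}{K(\sum_i\sigma_i)^2}.$$

Finally, $\sum_i\sigma_i\le\sum_j\|u_j\|\le\rho/2$. Hence $\Gamma\le\sqrt K/(2(K-1)^{3/2})$ nearby. At the simplex, eq. (10) equals $\sqrt{K/(K-1)}$ and $\rho=2(K-1)$, so equality holds.

**Part 3.** By eq. (10), $\max\Gamma=1/(2M)$, where

$$M=\min\Big\{\sum_j\|u_j\|\ :\ \|U^{\mathsf T}(e_y-p)\|\ge1\ \text{ for all }y\text{ and }p\in\mathcal P_y\Big\}.$$

Up to scale, every global maximizer solves this problem.

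*A feasible point.* Two uniform vectors in $\{\pm D^{-1/2}\}^D$ have inner product above $1/2$ with probability at most $e^{-D/8}\le K^{-2}$, by Hoeffding's inequality. So there are $\xi_1,\dots,\xi_K$ in this set with pairwise inner products at most $1/2$. The rows $2\xi_y$ are feasible, giving $M\le2\sqrt{KD}$. The minimum is attained by compactness. Fix a minimizer, with nonzero column norms $s_1\ge\dots\ge s_{m_0}$.

*Lower bounds.* The rows of $U$ are at mutual distance at least $1$. Choose a uniformly random row and add Gaussian noise of variance $1/(16\ln K)$ per coordinate. Nearest-neighbor decoding errs with probability at most $Ke^{-2\ln K}=1/K$. By Fano's inequality, the mutual information is at least $(1-1/K)\ln K-\ln2\ge\frac12\ln K$. The capacity bound for parallel Gaussian channels then gives

$$\ln K\le\sum_{j\le m_0}\ln(1+\nu_j^2),\qquad \nu_j:=4s_j\sqrt{\ln K/K}.$$

From $\ln(1+\nu^2)\le\nu$ it follows that $M\ge\sqrt{K\ln K}/4$. From $\ln(1+\nu^2)\le2\sqrt\nu$ and $\sum_j\nu_j\le8\sqrt{D\ln K}\le33\ln K$, it follows that $\ln K\le2\sqrt{33m_0\ln K}$. Thus $m_0\ge\ln K/132$.

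*The exchange.* Every set $T$ of columns satisfies

$$\sum_{j\in T}s_j\le10\sqrt D\Big(\sum_{j\in T}s_j^2\Big)^{1/2}. \tag{11}$$

For $|T|\le D$ this follows from Cauchy–Schwarz. Otherwise, let $d_y$ be the norm of row $y$ of the block $U_T$. Replace that row by $5(d_y\xi_y,d_y)\in\mathbb R^{D+1}$, padded with zeros, and call the new block $\tilde U_T$. For $p\in\mathcal P_y$, put $\bar d=\sum_kp_kd_k$. Testing against the unit vector $(4\xi_y,-3)/5$ shows that

$$\|\tilde U_T^{\mathsf T}(e_y-p)\|\ge4(d_y-\bar d/2)-3(d_y-\bar d)=d_y+\bar d\ge\|U_T^{\mathsf T}(e_y-p)\| .$$

The replacement is therefore feasible. Its column norms sum to $5(\sqrt D+1)\|U_T\|\le10\sqrt D\|U_T\|$, so optimality gives eq. (11).

Apply eq. (11) to the tails $M_j=\sum_{l>j}s_l$. It gives $M_j^2\le100D\,s_{j+1}M_j$, so $s_{j+1}\ge M_j/(100D)$. Consequently $M_j\le Me^{-j/(100D)}$, which is the claimed decay.

*No column is too small.* Let $s=s_{m_0}$, and suppose $2s^2<1$. Since $\|e_y-p\|^2\le2$, deleting the last column lowers each squared constraint by at most $2s^2$. Dividing the remaining columns by $\sqrt{1-2s^2}$ restores feasibility. By optimality,

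$$M-s\ge M\sqrt{1-2s^2}\ge M(1-2s^2),$$

so $s\ge1/(2M)$. The same bound holds when $2s^2\ge1$, because $M\ge s$. Therefore

$$\frac1{2M}\le M_{m_0-1}\le Me^{-(m_0-1)/(100D)},$$

which gives $m_0\le1+100D\ln(2M^2)\le1+100D\ln(8KD)$. $\square$
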